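\documentclass{ifacconf}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{natbib}

\newenvironment{proof}[1][Proof]{\begin{trivlist}
\item[\hskip \labelsep {\bfseries #1}]}{\end{trivlist}}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]

\begin{document}
\newcommand{\T}{^{\mathsf{T}}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Vind}{V^{\mathrm{ind}}}

\begin{frontmatter}

\title{Decision-Making with Interval Constraints: The Price of Not Knowing Future Intervals Is $\Theta(\log\log m)$}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
An agent repeatedly picks one of $m$ options and, before each decision, is shown overlapping intervals that contain the upcoming losses. We compare its regret with the minimax regret of an agent that is shown all intervals at the outset. We prove that no algorithm stays within a constant factor of this benchmark, and that the best possible factor is of order $\log\log m$. The lower bound uses only the intervals $[-1,1]$ and $\{0\}$. The matching upper bound holds for intervals of any length and position, up to an additive term that is independent of the horizon. It is attained by an algorithm that sorts $m$ numbers and solves one scalar equation per iteration. In contrast, multiplicative weights with constraints can exceed the benchmark by a factor of order $\sqrt m$.
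\end{abstract}

\end{frontmatter}

\section{Introduction}
A decision-maker often knows something about the next losses before acting. In system identification, for instance, a bound on the noise gives an interval for the next prediction error of each candidate model. \citet{Mue} adapts multiplicative weights to such information by minimizing the worst-case second-order term of the regret at every iteration. For intervals he proves that this step is min-max optimal. He takes this as evidence that, for a given sequence of intervals, the resulting regret bound is tight up to constants.

This article determines how close to optimal an algorithm can be on every sequence of overlapping intervals. Let $V$ be the minimax regret when the sequence is known in advance. We show that the regret of Muehlebach's algorithm can be of order $\sqrt m\,V$ (Prop.~\ref{Prop:MWC}), so there is much room for improvement. We then show that every algorithm has regret of order at least $V\log\log m$ on some sequence (Prop.~\ref{Prop:Lower}). Finally, we give an algorithm whose regret is $\mathcal O((V+L\log m)\log\log m)$ on all sequences, where $L$ is the range of the losses (Prop.~\ref{Prop:Upper}). The factor $\sqrt m$ can thus be reduced to $\log\log m$, and no further.

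\emph{Related work:} Minimax regret against constrained adversaries is studied by \citet{RST}. Intervals announced at each iteration appear in \citet{CBS}, whose full-information bound is of order $(\log(m)\sum_t\max_i(\rho_t^i)^2)^{1/2}$, where $\rho_t^i$ are the half-widths. Multi-scale algorithms \citep{Bubeck,FKMS} adapt to a fixed range for each option. Second-order corrections \citep{CMS,SL} adapt to the losses of the best option. \citet{CLW} combine the two ideas, and with the midpoints as predictions their regret against option $i$ has leading term $(\log(mT)\sum_t(\rho_t^i)^2)^{1/2}$. Guarantees in terms of widths do not track $V$. They are of order $\sqrt T$ for the box $[0,1]\times\{0\}$, where $V=0$, and of order $\sqrt{T\log m}$ for $[-1,1]\times\{0\}^{m-1}$, where $V=\mathcal O(\sqrt T)$.

Our question is closer to that of \citet{ZigZag}, who compete with the Rademacher complexity of the realized data and relate the achievable factor to decoupling inequalities. The decoupling constant of $\ell_\infty^m$ is of order $\sqrt{\log m}$ \citep{CG}, so one might expect a power of $\log m$ here as well. Intervals behave exponentially better because the environment can randomize each option separately, which makes $V$ large whenever many options fluctuate.

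\emph{Structure:} Sec.~\ref{Sec:Prelim} defines the benchmark and compares multiplicative weights with constraints against it. Sec.~\ref{Sec:Lower} proves the lower bound, Sec.~\ref{Sec:Upper} develops the matching algorithm, and Sec.~\ref{Sec:Conclusion} concludes. The longer proofs are in the appendices.

\section{Preliminaries}\label{Sec:Prelim}
We first define the benchmark and collect the estimates for it that are used later.

\subsection{Problem formulation}
There are $m\ge2$ options and $T$ iterations. Subscripts refer to time, superscripts to options, and $\log$ is the natural logarithm. At iteration $t$ the agent is shown a box
\begin{equation*}
X_t=[\underline l_t^1,\bar l_t^1]\times\dots\times[\underline l_t^m,\bar l_t^m],
\end{equation*}
picks $p_t$ in the probability simplex $\Delta_m$, and then observes $l_t\in X_t$. Boxes and losses may depend on the past in any way. The regret is
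\begin{equation*}
R_T:=\sum_{t=0}^{T-1}p_t\T l_t-\min_i\sum_{t=0}^{T-1}l_t^i.
\end{equation*}
The agent knows a bound $L$ on $\max_i\bar l_t^i-\min_i\underline l_t^i$. For the realized sequence $X=(X_0,\dots,X_{T-1})$, the benchmark is
\begin{equation*}
V(X):=\min_{p_0}\max_{l_0\in X_0}\cdots\min_{p_{T-1}}\max_{l_{T-1}\in X_{T-1}}R_T.
\end{equation*}
It is the smallest worst-case regret of any algorithm designed for this particular $X$.

As in \citet[Prop.~4.2]{Mue}, we assume that the intervals of each box overlap pairwise. They then have a common point. The environment can therefore \emph{pass}, that is, give all options the same loss, which leaves the regret unchanged.\footnote{Overlap is used only for passing. Prop.~\ref{Prop:Upper} therefore holds for arbitrary boxes if the environment in the definition of $V$ is allowed to pass. Some such change is needed. If $T/2$ boxes $[0,1]^2$ are followed by $T/2$ copies of $\{(0,1)\}$ or of $\{(1,0)\}$, then $V\le0$. Yet tossing fair coins and then favoring the leader forces regret of order $\sqrt T$.}

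\subsection{Estimates of the minimax regret}\label{Sec:Est}
Applying the minimax theorem one iteration at a time gives the known identity \citep{AABR,RST}
\begin{equation}
V(X)=\sup\E\Big[\sum_t\min_i\E_t[l_t^i]-\min_i\sum_t l_t^i\Big].\label{eq:dual}
\end{equation}
The supremum is over random sequences with $l_t\in X_t$, and $\E_t$ conditions on $l_0,\dots,l_{t-1}$. For centered intervals, a standard union bound turns \eqref{eq:dual} into an explicit estimate.

\begin{lemma}\label{Lemma:Centered}
Let $X_t=\prod_i[-\rho_t^i,\rho_t^i]$, and let $\sigma^{(1)}\ge\dots\ge\sigma^{(m)}$ be the sorted values of $\sigma^i:=(\sum_t(\rho_t^i)^2)^{1/2}$. Then
\begin{equation*}
V(X)\le3\Gamma,\qquad \Gamma:=\max_k\sigma^{(k)}\sqrt{\log(k+1)}.
\end{equation*}
\end{lemma}
\begin{proof}
The expression in brackets in \eqref{eq:dual} is at most $\max_iY^i$, where $Y^i:=\sum_t(\E_t[l_t^i]-l_t^i)$. For $\Gamma>0$ and $y>0$, the Azuma--Hoeffding inequality gives $\Pr(\max_iY^i\ge y\Gamma)\le\sum_{k\ge2}k^{-y^2/2}$. The integral of the right-hand side over $y\ge2$ is at most $\sum_{k\ge2}1/(2k^2\log k)<1$. The case $\Gamma=0$ is trivial.\hfill\qed
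\end{proof}

Lower bounds on $V$ will come from independent losses. We call $c_t\in[\min_i\underline l_t^i,\min_i\bar l_t^i]$ a \emph{level}, and define the \emph{variance} and the \emph{handicap} of option $i$ at this level as
\begin{equation}
v_t^i:=(\bar l_t^i-c_t)(c_t-\underline l_t^i)_+,\qquad d_t^i:=(\underline l_t^i-c_t)_+.\label{eq:vd}
\end{equation}
At most one of the two is nonzero. The distribution on $\{\underline l_t^i,\bar l_t^i\}$ with mean $c_t+d_t^i$ has variance $v_t^i$.

An \emph{independent environment} is specified by fixed levels, a fixed set $I$ of iterations, a \emph{safe} option $o$, and a stopping rule. At iterations in $I$ it gives $o$ the deterministic loss $c_t+d_t^o$, and draws all other losses independently from the distributions above. It passes outside $I$ and after stopping. The \emph{gain} of option $i$ is the sum of $c_t-l_t^i$ over the iterations that are not passed. At each such iteration the conditional expected loss of any agent is at least $c_t$. Hence
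\begin{equation}
V(X)\ge\Vind(X):=\sup\E\big[\max_i\,(\text{gain of }i)\big],\label{eq:ind}
\end{equation}
where the supremum is over independent environments. The gains are estimated with the following lemma.

\begin{lemma}\label{Lemma:BE}
Let $Y$ be a sum of independent centered random variables with values in $[-1,1]$. Suppose that the summands can be partitioned into $n$ groups, each of total variance at least $s^2$, where $s\ge20$. Then $\Pr(Y\ge ns/2)\ge4^{-n}$.
\end{lemma}
\begin{proof}
By the Berry--Esseen theorem, which holds with constant one, the distribution function of a standardized group sum is within $1/s$ of the standard normal one. A standard normal variable exceeds $1/2$ with probability greater than $0.3$. Each group sum is therefore at least $s/2$ with probability at least $1/4$, independently of the others.\hfill\qed
\end{proof}

\subsection{Analysis of multiplicative weights with constraints}
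We recall Alg.~3 of \citet{Mue}. Let $S_t:=\sum_{\tau<t}l_\tau$, let $w_t\in\Delta_m$ be proportional to $\exp(-\epsilon_tS_t)$, and let $Q_t:=\mathrm{diag}(w_t)-w_tw_t\T$. The algorithm plays
\begin{equation}
p_t=w_t-\frac{\epsilon_t}2Q_tq_t,\qquad
\epsilon_t=\sqrt{\frac{2\log m}{\kappa_2+\sum_{\tau<t}\tilde r_\tau}},\label{eq:MWC}
\end{equation}
where $q_t$ minimizes $\max_{l\in X_t}l\T Q_t(l-q)$ subject to $p_t\ge0$. Here $\tilde r_t:=\max\{l_t\T Q_t(l_t-q_t),\bar r\}$ and $\bar r:=\kappa_1\log(m)^{2/3}L^2T^{-1/3}$, with parameters $\kappa_1,\kappa_2>0$.

The rule charges every second-order term to a single account, whichever option caused it. If the options take turns being uncertain, the agent pays for all of them. This gives the next proposition, which is proved in App.~\ref{App:MWC}.

\begin{proposition}\label{Prop:MWC}
Fix $m\ge2$ and $\kappa_1,\kappa_2>0$, and let $T$ be a sufficiently large multiple of $m$. Split the iterations into $m$ equal blocks. In block $k$, let option $k$ have the interval $[-1,1]$ and all other options $\{0\}$. Then there are losses for which the regret of \eqref{eq:MWC} satisfies
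\begin{equation*}
R_T\ge\frac13\sqrt{T\log m}\ge\frac{\sqrt m}{12}\,V(X).
\end{equation*}
\end{proposition}

\section{Decision-making without future intervals}\label{Sec:Lower}
We now show that a growing factor is unavoidable. The environment runs a tournament in which the number of active options drops to its square root after each phase, while the phases double in length. Every phase adds order $\sqrt T$ to the regret. An agent that knows all intervals also knows who survives, and pays order $\sqrt T$ only once. The resulting profile $\sigma^{(k)}\approx\sqrt{T/\log k}$ is the classical example on which Dudley's entropy bound overestimates a Gaussian maximum \citep{Talagrand}. The tournament turns this overestimate into actual regret.

\begin{proposition}\label{Prop:Lower}
Let $m\ge16$, $T\ge200\log(m)^2$, and $n:=\lfloor\log_2\log_4m\rfloor$. For every algorithm there are boxes, all of whose intervals are $[-1,1]$ or $\{0\}$, and losses in these boxes such that
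\begin{equation*}
V(X)\le6\sqrt T\qquad\text{and}\qquad R_T\ge\frac n6\sqrt T.
\end{equation*}
\end{proposition}
\begin{proof}
Let $m_k:=4^{2^k}$, so that $m_{k+1}=m_k^2$ and $m_n\le m$. Let $H$ be the largest multiple of $2^{n-1}$ with $H\le\sqrt{T/2}$. Since $\sqrt{T/2}\ge20\cdot2^{n-1}$, we have $H\ge20\cdot2^{n-1}$ and $H\ge\frac{20}{21}\sqrt{T/2}\ge\frac23\sqrt T$.

The phases are numbered $k=n-1,\dots,0$. Phase $k$ has $m_{k+1}$ active options and lasts $H^2/2^k$ iterations. Active options have the interval $[-1,1]$ and receive independent fair signs as losses. The others have the interval $\{0\}$. The active options are divided into $m_k$ groups of size $m_k$. In each group, only the option with the smallest loss during the phase stays active, with ties broken uniformly at random. The phases take fewer than $2H^2\le T$ iterations, and all later intervals are $\{0\}$.

We first bound $V$. An option whose last active phase is $k$ has $(\sigma^i)^2\le2H^2/2^k$ and rank at most $m_{k+1}$. Since $\log(m_{k+1}+1)\le3\cdot2^k$, we get $\Gamma^2\le6H^2\le3T$. Lemma~\ref{Lemma:Centered} gives $V(X)\le6\sqrt T$ for every outcome.

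Next, consider one group in phase $k$. Let $Y^1,\dots,Y^{m_k}$ be the negated losses of its members during the phase, and let $Y^*$ be their maximum. Lemma~\ref{Lemma:BE}, with $2^k$ groups of summands and $s=H/2^k$, gives $\Pr(Y^i\ge H/2)\ge1/m_k$. Hence $\Pr(Y^*\ge H/2)\ge1-1/e$. The negative part of $Y^*$ is at most that of $Y^1$, and it vanishes unless $Y^2,Y^3,Y^4<0$. Its expectation is therefore at most $(H/2)/8$, and
\begin{equation*}
\E[Y^*]\ge(1-1/e)H/2-H/16\ge H/4.
\end{equation*}

Given the earlier phases, the winner of a group is uniformly distributed over it. Each phase thus lowers the expected average cumulative loss of the active options by at least $H/4$. The best option has expected total loss at most $-nH/4$, whereas the agent has expected loss zero. Some outcome therefore has $R_T\ge nH/4\ge n\sqrt T/6$.\hfill\qed
\end{proof}

Any guarantee of the form $R_T\le K\,V(X)+o(\sqrt T)$ thus requires $K\ge n/36$, however the remainder depends on $m$. A limited preview does not help either. If $P$ boxes $\{0\}^m$ are inserted after each phase, the same proof applies to an agent that sees $P$ boxes ahead, and the horizon grows by only $nP$.

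\section{A matching algorithm}\label{Sec:Upper}
We rescale the losses so that $L=1$, which gives $v_t^i\le1/4$ and $d_t^i\le1$. The algorithm never computes $V$. It produces a level at every iteration, and its regret can be large only if these levels define an independent environment with large expected gain. We omit the subscript $t$ when a single iteration is discussed.

\subsection{Closed-form solution for one iteration}
The next lemma replaces squared losses, which the environment controls, by the variances at a suitable level. It also earns a credit for the handicaps. The construction is a clipped version of the midpoint correction of \citet[Prop.~4.2]{Mue}.

\begin{lemma}\label{Lemma:Level}
Let $\alpha\in\Delta_m$ and $0\le\beta^i\le\alpha^i/2$. There are a level $c$ and $p\in\Delta_m$ such that every $l$ in the box satisfies, with $\hat l^i:=l^i-c$,
\begin{equation}
p\T\hat l\le\sum_{i=1}^m\Big(\alpha^i\big(\hat l^i-d^i/2\big)+\beta^i\big(v^i-(\hat l^i)^2\big)\Big).\label{eq:level}
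\end{equation}
They can be found with $\mathcal O(m\log m)$ operations.
\end{lemma}
\begin{proof}
The functions $\pi^i(c):=\alpha^i-\beta^i(\underline l^i+\bar l^i-2c)$ are nonnegative and nondecreasing on the set of levels. Let $c$ be the smallest level with $\sum_{i:\underline l^i\le c}\pi^i(c)\ge1$, or $c=\min_i\bar l^i$ if there is none. The sum is piecewise affine and right-continuous, so $c$ is found by sorting the lower endpoints.

Start from $p^i=\pi^i(c)$ if $\underline l^i\le c$, and $p^i=0$ otherwise. If the total mass exceeds one, remove the excess from options with $\underline l^i=c$. This is possible because $\sum_{i:\underline l^i<c}\pi^i(c)\le1$ by minimality of $c$. If the total mass is below one, add the remainder to an option with $\bar l^i=c$.

Mass is removed only where $\hat l^i\ge0$ and added only where $\hat l^i\le0$. For $\underline l^i\le c$ we thus have $d^i=0$ and
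\begin{equation*}
p^i\hat l^i\le\pi^i(c)\hat l^i\le\alpha^i\hat l^i+\beta^i\big(v^i-(\hat l^i)^2\big),
\end{equation*}
where the last step follows from $(l^i-\underline l^i)(\bar l^i-l^i)\ge0$. For $\underline l^i>c$ we have $p^i=0$ and $d^i\le\hat l^i\le1$, so the $i$th summand in \eqref{eq:level} is nonnegative.\hfill\qed
\end{proof}

\subsection{Individual step sizes}
The algorithm keeps a guess $U$ of the benchmark and runs in epochs. Its parameters are
\begin{gather*}
J:=\max\{1,\lceil\log_2\log m\rceil\},\quad A:=10^6,\quad\gamma:=1/(AU),\\
\Theta:=2000AJU,\quad M:=2000A\,2^J,\quad N_j:=4M^4\,16^{2^j}.
\end{gather*}
We always have $U\ge2^J\ge\log m$ and $MU\ge\Theta+1$.

Option $i$ has a weight $w^i$, a \emph{stage} $j^i\in\{0,\dots,J\}$, and the step size $\eta^i:=2^{j^i}\gamma\le1/A$. Following \citet{Bubeck} and \citet{CLW}, the weights use individual step sizes and corrected losses. Our correction charges each option for its own variance and credits it with its handicap:
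\begin{equation}
x^i:=\hat l^i+15\eta^iv^i-\frac{d^i}2,\quad z:=\sum_iw^i\big(x^i-\eta^i(x^i)^2\big).\label{eq:xz}
\end{equation}
When the charges of an option in its current stage exceed half of its credits by $U$, the option is \emph{demoted}: its step size is halved and its weight is reset. We will see that, apart from options with a very large handicap, at most $N_j$ options leave stage $j$. We can therefore afford the reset weight $1/N_j$, which costs about $\log(N_j)/(2^j\gamma)$ in regret. Summed over all stages, this is $\mathcal O(JU)$.

One option may have a very large variance without making $V$ large, namely when all others are handicapped. Once such an option is identified, it becomes the \emph{reference} $h$. It is then combined with $w$ by a two-option multiplicative weights rule, with weight $\omega$ on $w$ and the losses
\begin{equation*}
z':=z+15\gamma v^h\quad\text{for }w,\qquad z'':=\hat l^h-d^h/2\quad\text{for }h.
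\end{equation*}
The variance of $h$ is thus charged to its competitors, an asymmetry in the spirit of \citet{EKMW} and \citet{Sani}. The update is
\begin{equation}
\begin{aligned}
\mu&:=-\gamma^{-1}\log\big(\omega e^{-\gamma z'}+(1-\omega)e^{-\gamma z''}\big),\\
\omega&\gets\omega\exp(\gamma(\mu-z')).
\end{aligned}\label{eq:omega}
\end{equation}
Without a reference we set $\omega=1$ and $\mu:=z$. Lemma~\ref{Lemma:Level} is applied to
\begin{equation}
\begin{aligned}
\alpha^i&:=\omega w^i+(1-\omega)\mathbf 1_{\{i=h\}},\\
\beta^i&:=10\,\omega w^i\eta^i+4\gamma\omega(1-\omega)\mathbf 1_{\{i=h\}},
\end{aligned}\label{eq:ab}
\end{equation}
which satisfy $\beta^i\le\alpha^i/2$.

Let $\Sigma^i$ and $D^i$ be the sums of $v_t^i$ and $d_t^i$ over the current epoch. A demotion is \emph{counted} if $D^i\le MU$ when it occurs. The guess $U$ is kept as long as two tests hold:
\begin{itemize}
\item[(a)] $\Sigma^i\le401\,U(U+D^i+D^k)$ for all $i\ne k$;
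\item[(b)] for each $j\ge1$, the epoch contains at most $N_j$ counted demotions from stage $j$.
\end{itemize}
Test (a) needs only the two smallest $D^k$ and takes $\mathcal O(m)$ operations. Alg.~\ref{Alg:Main} lists all steps.

\begin{algorithm}
\caption{Multiplicative weights with levels and stages}
\begin{algorithmic}
\State Each epoch starts with $w^i=1/m$, $j^i=J$, $\omega=1$,
\State \quad $\Sigma^i=D^i=G^i=0$, and no reference
\State $U\gets2^J$; start an epoch
\For{$t=0~\mathrm{to}~T-1$}
 \State obtain $c_t,p_t$ from \eqref{eq:ab} and Lemma~\ref{Lemma:Level}
 \State play $p_t$, observe $l_t$, evaluate \eqref{eq:vd} and \eqref{eq:xz}
 \State if there is a reference, update $\omega$ by \eqref{eq:omega}
 \For{$i=1~\mathrm{to}~m$}
  \State $\bar w^i\gets w^i\exp(-\eta^ix^i)$
  \State $\Sigma^i\gets\Sigma^i+v^i$, \ $D^i\gets D^i+d^i$
  \State $G^i\gets G^i+15\eta^iv^i-d^i/4$
  \If{$j^i\ge1$ and $G^i\ge U$} \Comment{demotion}
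   \State $\bar w^i\gets1/N_{j^i}$ if $D^i\le MU$, else $1/m$
   \State $j^i\gets j^i-1$, \ $G^i\gets0$ \Comment{halves $\eta^i$}
  \EndIf
 \EndFor
 \State $w^i\gets\bar w^i\exp(\eta^iy_t)$, with $y_t$ such that $\sum_iw^i=1$
 \If{(a) or (b) fails}
  \State $U\gets2U$; start a new epoch
 \ElsIf{no option has $D^i\le\Theta$}
  \State start a new epoch
 \ElsIf{exactly one has, and there is no reference}
  \State make it the reference $h$; \ $\omega\gets1/2$
 \EndIf
\EndFor
\end{algorithmic}
\label{Alg:Main}
\end{algorithm}

\subsection{Regret bound}
The analysis rests on two lemmas, proved in App.~\ref{App:Epoch} and App.~\ref{App:Tests}. The first bounds the regret while the tests hold. The second shows that a failed test certifies that the guess was too small.

\begin{lemma}\label{Lemma:Epoch}
After any iteration at which both tests hold, every option $i$ satisfies
\begin{equation*}
\sum_t\big(p_t\T l_t-l_t^i\big)\le(\Theta-D^i)/8,
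\end{equation*}
where the sum is over the iterations of the current epoch.
\end{lemma}

\begin{lemma}\label{Lemma:Tests}
If a test fails, then $\Vind(X)>U$.
\end{lemma}

Together they give the counterpart of Prop.~\ref{Prop:Lower}.

\begin{proposition}\label{Prop:Upper}
There is a universal constant $C$ such that, for all $m\ge2$, all $T$, all boxes with overlapping intervals, and all $l_t\in X_t$, the regret of Alg.~\ref{Alg:Main} satisfies
\begin{align*}
R_T&\le CJ\big(\Vind(X)+L\log m\big)\\
&\le CJ\big(V(X)+L\log m\big),
\end{align*}
where $J=\max\{1,\lceil\log_2\log m\rceil\}$.
\end{proposition}
\begin{proof}
Let $L=1$. If an epoch ends because all $D^i$ exceed $\Theta$, its regret against every option is negative by Lemma~\ref{Lemma:Epoch}. For each value of $U$ there is at most one other epoch, which ends with a failed test or at time $T$. Its regret is at most $\Theta/8+1\le251AJU$, since its last iteration contributes at most one. By Lemma~\ref{Lemma:Tests}, $U$ never exceeds $\max\{2^J,2\Vind(X)\}$. It remains to sum the geometric series and to use $2^J\le3\log m$ and \eqref{eq:ind}.\hfill\qed
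\end{proof}

Prop.~\ref{Prop:Upper} has three consequences. i) With Prop.~\ref{Prop:Lower}, it shows that the best possible factor in front of $V(X)$ is of order $\log\log m$. ii) For centered intervals, Lemma~\ref{Lemma:Centered} gives the explicit leading term $J\max_k\sigma^{(k)}\sqrt{\log(k+1)}$, so an option pays for its rank among the $\sigma^i$ rather than for $m$. iii) The worst-case regret of Alg.~\ref{Alg:Main} on $X$ is at least $V(X)$, so $V\le CJ(\Vind+L\log m)$. Up to the additive term, arbitrary dependence across options and time is therefore worth at most a factor of order $\log\log m$ to the environment, compared with independent losses and a stopping rule.

\section{Conclusion}\label{Sec:Conclusion}
Optimality at each iteration does not imply optimality for a sequence of intervals, and multiplicative weights with constraints can lose a factor of order $\sqrt m$. Charging each option for its own variance, with step sizes that decrease in stages, reduces the factor to order $\log\log m$. No algorithm does better. Our constants are far too large for practical use, and we have not optimized them. We also leave open whether the additive term in Prop.~\ref{Prop:Upper} can be removed.

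\begin{thebibliography}{99}
\bibitem[Abernethy et~al.(2009)]{AABR} Abernethy, J., Agarwal, A., Bartlett, P.L., and Rakhlin, A. (2009). A stochastic view of optimal regret through minimax duality. \emph{Conference on Learning Theory}.
\bibitem[Bubeck et~al.(2017)]{Bubeck} Bubeck, S., Devanur, N.R., Huang, Z., and Niazadeh, R. (2017). Multi-scale online learning and its applications to online auctions. arXiv:1705.09700.
\bibitem[Cesa-Bianchi et~al.(2007)]{CMS} Cesa-Bianchi, N., Mansour, Y., and Stoltz, G. (2007). Improved second-order bounds for prediction with expert advice. \emph{Machine Learning}, 66, 321--352.
\bibitem[Cesa-Bianchi and Shamir(2017)]{CBS} Cesa-Bianchi, N. and Shamir, O. (2017). Bandit regret scaling with the effective loss range. arXiv:1705.05091.
\bibitem[Chen et~al.(2021)]{CLW} Chen, L., Luo, H., and Wei, C.-Y. (2021). Impossible tuning made possible: A new expert algorithm and its applications. \emph{Conference on Learning Theory}.
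\bibitem[Cox and Geiss(2018)]{CG} Cox, S. and Geiss, S. (2018). On decoupling in Banach spaces. arXiv:1805.12377.
\bibitem[Even-Dar et~al.(2008)]{EKMW} Even-Dar, E., Kearns, M., Mansour, Y., and Wortman, J. (2008). Regret to the best vs.\ regret to the average. \emph{Machine Learning}, 72, 21--37.
\bibitem[Foster et~al.(2017a)]{FKMS} Foster, D.J., Kale, S., Mohri, M., and Sridharan, K. (2017a). Parameter-free online learning via model selection. \emph{Advances in Neural Information Processing Systems}.
\bibitem[Foster et~al.(2017b)]{ZigZag} Foster, D.J., Rakhlin, A., and Sridharan, K. (2017b). ZigZag: A new approach to adaptive online learning. \emph{Conference on Learning Theory}.
\bibitem[Muehlebach(2023)]{Mue} Muehlebach, M. (2023). Adaptive decision-making with constraints and dependent losses: Performance guarantees and applications to online and nonlinear identification. arXiv preprint, April 2023.
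\bibitem[Rakhlin et~al.(2011)]{RST} Rakhlin, A., Sridharan, K., and Tewari, A. (2011). Online learning: Stochastic, constrained, and smoothed adversaries. \emph{Advances in Neural Information Processing Systems}.
\bibitem[Sani et~al.(2014)]{Sani} Sani, A., Neu, G., and Lazaric, A. (2014). Exploiting easy data in online optimization. \emph{Advances in Neural Information Processing Systems}.
\bibitem[Steinhardt and Liang(2014)]{SL} Steinhardt, J. and Liang, P. (2014). Adaptivity and optimism: An improved exponentiated gradient algorithm. \emph{International Conference on Machine Learning}.
\bibitem[Talagrand(2014)]{Talagrand} Talagrand, M. (2014). \emph{Upper and Lower Bounds for Stochastic Processes}. Springer.
\end{thebibliography}

\appendix
\section{Proof of Prop.~\ref{Prop:MWC}}\label{App:MWC}
Lemma~\ref{Lemma:Centered} gives $V(X)\le3\sqrt{T\log(m+1)/m}$, which implies the second inequality. In proving the first, all asymptotic notation refers to $T\to\infty$ with $m,\kappa_1,\kappa_2$ fixed.

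In block $k$ the objective for $q_t$ equals $w_t^k(1-w_t^k)+|(Q_tq)^k|$, and $q=0$ is feasible. Every minimizer thus has $(Q_tq_t)^k=0$. It follows that $p_t\T l_t=w_t\T l_t$ and, for large $T$, that $\bar r\le\tilde r_t\le1/4$. Hence
\begin{equation}
\epsilon_t\ge\sqrt{8\log(m)/(4\kappa_2+t)},\label{eq:eps}
\end{equation}
and $\epsilon_t=o(1)$ uniformly over $t\ge\sqrt T$.

In block $k$ define $b_t:=-\epsilon_t^{-1}\log\sum_{i\ne k}\exp(-\epsilon_tS_t^i)$, so that $w_t^k=1/(1+\exp(\epsilon_t(S_t^k-b_t)))$. The environment passes while $t<\sqrt T$. Afterwards it plays $l_t^k=1$ if $S_t^k<b_t$, and $l_t^k=-1$ otherwise.

Within a block, $b_t$ changes only through $\epsilon_t$. Its derivative with respect to $1/\epsilon_t$ is minus an entropy, so
\begin{equation*}
|b_{t+1}-b_t|\le\log(m)\big(\epsilon_{t+1}^{-1}-\epsilon_t^{-1}\big)\le\epsilon_t/16.
\end{equation*}
Thus $S_t^k$ approaches $b_t$ at speed $1-o(1)$ and then stays within distance two of it. Moreover, $|b_t|\le\max_{i\ne k}|S_t^i|+\log(m)/\epsilon_t$. Induction over the blocks shows that all $S_t^i$ and $b_t$ are $\mathcal O(\sqrt T)$. Consequently $w_t^k=1/2+o(1)$ except during the first $\mathcal O(\sqrt T)$ iterations of each block.

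Let $\Psi_t(S):=-\epsilon_t^{-1}\log\sum_i\exp(-\epsilon_tS^i)$ and
\begin{equation*}
\delta_t:=w_t\T l_t-\Psi_t(S_{t+1})+\Psi_t(S_t).
\end{equation*}
Jensen's inequality gives $\delta_t\ge0$. Outside the exceptional iterations, a Taylor expansion gives $\delta_t=(1+o(1))\epsilon_t/8$. With \eqref{eq:eps} we obtain $\sum_t\delta_t\ge(1-o(1))\sqrt{T\log(m)/2}$.

Since $\epsilon_t$ is nonincreasing, $\Psi_t\le\Psi_{t-1}$. Also $\Psi_0(0)\le0$. Summing over $t$ therefore yields
\begin{align*}
\sum_tp_t\T l_t&\ge\sum_t\delta_t+\Psi_{T-1}(S_T)\\
&=\sum_t\delta_t+S_T^m-\frac{\log2+o(1)}{\epsilon_{T-1}}.
\end{align*}
By \eqref{eq:eps} and $\log 2\le\log m$, the last fraction is at most $(1+o(1))\sqrt{T\log(m)/8}$. Hence $R_T\ge(1-o(1))\sqrt{T\log(m)/8}$, which proves the claim.\hfill\qed

\section{Proof of Lemma~\ref{Lemma:Epoch}}\label{App:Epoch}
Sums over $t$ run over the current epoch unless stated otherwise. We repeatedly use $e^{-a}\le1-a+a^2$ for $|a|\le1$.

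\noindent\textbf{Claim 1:} At every iteration, $p\T\hat l\le\mu$.

Let $\xi^i:=2(\hat l^i)^2+v^i$. If $d^i>0$, then $v^i=0$ and $0\le x^i\le\hat l^i$. If $d^i=0$, then $|x^i-\hat l^i|\le v^i\le1/4$. In both cases $|x^i|\le2$ and $(x^i)^2\le\xi^i$. It follows that
\begin{equation*}
z\ge\sum_iw^i(x^i-\eta^i\xi^i),\qquad z^2\le2\sum_iw^i\xi^i.
\end{equation*}
If there is a reference, the same two cases give $(z''-15\gamma v^h)^2\le\xi^h$. Hence $(z'-z'')^2\le4\sum_iw^i\xi^i+2\xi^h$. Centering the exponents in \eqref{eq:omega} at their mean shows that
\begin{equation*}
\mu\ge\omega z'+(1-\omega)z''-\gamma\omega(1-\omega)(z'-z'')^2.
\end{equation*}
Since $\gamma\le\eta^i$, we conclude that
\begin{multline*}
\mu\ge\omega\sum_iw^i(x^i-5\eta^i\xi^i)+(1-\omega)z''\\
+\gamma\omega(1-\omega)(15v^h-2\xi^h).
\end{multline*}
This also holds without a reference, where $\omega=1$. Finally,
\begin{align*}
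x^i-5\eta^i\xi^i&=\hat l^i-d^i/2+10\eta^i\big(v^i-(\hat l^i)^2\big),\\
15v^h-2\xi^h&\ge4\big(v^h-(\hat l^h)^2\big).
\end{align*}
Thus $\mu$ is at least the right-hand side of \eqref{eq:level} for the choice \eqref{eq:ab}.\hfill\qed

\noindent\textbf{Claim 2:} If test (b) holds, then every option $i$ satisfies
\begin{equation*}
\sum_t(z_t-\hat l_t^i)\le194AJU+15\gamma\Sigma^i-\tfrac3{16}D^i.
\end{equation*}

Let $w_t^k$ and $\eta_t^k$ be the values at the start of iteration $t$. For the last iteration considered, the index $t+1$ refers to the values just after normalization. Set $F_t:=\sum_kw_t^k/\eta_t^k$, and let $B_t$ be the sum of $\bar w^k/\eta_{t+1}^k$ over the options demoted at iteration $t$. Then
\begin{equation*}
F_{t+1}-y_t\le\sum_k\bar w^k/\eta_{t+1}^k\le F_t-z_t+B_t.
\end{equation*}
The first inequality uses $\bar w^k\ge w_{t+1}^k(1-\eta_{t+1}^ky_t)$. For the second, the options that are not demoted contribute at most $\sum_kw_t^k\exp(-\eta_t^kx_t^k)/\eta_t^k\le F_t-z_t$.

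Initially $F\le AU$. By (b), the reset weights of the options leaving any one stage add up to at most two. Thus $\sum_tB_t\le\sum_{j\ge1}2/(2^{j-1}\gamma)=4AU$, and
\begin{equation}
\sum_tz_t\le\sum_ty_t+5AU.\label{eq:zy}
\end{equation}

Now cut the epoch into segments, starting a new one at each iteration in which $i$ is demoted. We use that $w^i\le1$ at the end of each segment. On the initial segment this bounds the sum of $y_t-x_t^i$ by $\log(m)/(2^J\gamma)\le AU$. Consider a segment that starts at iteration $\tau$ with a demotion from stage $j$ and reset weight $\lambda$. It ends with
\begin{equation*}
w^i=\lambda\exp\Big(2^{j-1}\gamma\Big(x_\tau^i+\sum_{t\in\text{segment}}(y_t-x_t^i)\Big)\Big),
\end{equation*}
so its sum is at most $2^{1-j}AU\log(1/\lambda)+2$. For the counted demotions, the logarithmic terms add up to at most
\begin{equation*}
AU\big(2J\log16+2\log(4M^4)\big)\le AU(12J+175).
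\end{equation*}
For the others they add up to at most $2AU\log m$. These occur only if $D^i>MU$, in which case $2AU\log m\le D^i/16$. Hence
\begin{equation}
\sum_t(y_t-x_t^i)\le188AJU+2J+D^i/16.\label{eq:yx}
\end{equation}

In each stage $j\ge1$, the counter $G^i$ never exceeds $U+1\le2U$. In stage zero it is at most $15\gamma\Sigma^i$. Therefore
\begin{equation}
\sum_t(x_t^i-\hat l_t^i)\le2JU+15\gamma\Sigma^i-D^i/4.\label{eq:xl}
\end{equation}
Adding \eqref{eq:zy}, \eqref{eq:yx}, and \eqref{eq:xl} proves the claim.\hfill\qed

We now bound $R^i:=\sum_t(p_t\T l_t-l_t^i)$, which is at most $\sum_t(\mu_t-\hat l_t^i)$ by Claim 1. Test (a) gives
\begin{equation}
15\gamma\Sigma^i\le(U+D^i+D^k)/160\qquad\text{for }k\ne i.\label{eq:pair}
\end{equation}

Suppose first that no iteration has been played with a reference. Before the last iteration at least two options had $D^k\le\Theta$. Every $i$ therefore has a partner $k\ne i$ with $D^k\le\Theta+1$. Claim 2 and \eqref{eq:pair} yield
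\begin{equation}
R^i\le194AJU+(2U+\Theta)/160-D^i/8.\label{eq:noref}
\end{equation}

Otherwise the reference satisfies $D^h\le\Theta+1$. Both $\omega$ and $1-\omega$ start at $1/2$ and never exceed one. By \eqref{eq:omega}, summing over the iterations played with the reference,
\begin{equation}
\sum\mu_t\le\min\Big\{\sum z_t',\sum z_t''\Big\}+AU\log2.\label{eq:outer}
\end{equation}
For $i\ne h$ we use the first entry of the minimum, Claim 2, and \eqref{eq:pair} for both $(i,h)$ and $(h,i)$. This gives
\begin{equation}
R^i\le195AJU+(2U+\Theta)/80-D^i/8.\label{eq:ref}
\end{equation}
For $i=h$ we use \eqref{eq:noref} up to the iteration at which $h$ became the reference, where both tests held. After it we use the second entry of \eqref{eq:outer}. This again gives \eqref{eq:ref}. Since $\Theta=2000AJU$, the right-hand sides of \eqref{eq:noref} and \eqref{eq:ref} are at most $(\Theta-D^i)/8$.\hfill\qed

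\section{Proof of Lemma~\ref{Lemma:Tests}}\label{App:Tests}
We regard the levels of the failed epoch as fixed numbers and build independent environments from them. Given an option $i$ and $s\ge20$, a stretch of consecutive iterations is cut from left to right into \emph{cells}. A cell is closed as soon as its sum of $v_t^i$ reaches $s^2$. Each cell has variance between $s^2$ and $s^2+1/4$, and the remainder has variance below $s^2$.

\emph{Failure of (a).} Let $(i,k)$ violate the test. Cut the epoch into cells for option $i$ with $s=20U$. Each has variance at most $401U^2$, so there are more than $(D^i+D^k)/U$ cells. On one of them the handicaps of $i$ and $k$ add up to at most $U$. Take this cell as $I$, let $k$ be the safe option, and never stop. If $Y$ is the gain of $i$ minus its mean, the larger of the gains of $i$ and $k$ is at least $\max\{Y,0\}-U$. Lemma~\ref{Lemma:BE} with one group gives $\Vind(X)\ge s/8-U>U$.

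\emph{Failure of (b).} Suppose that more than $N_j$ options have a counted demotion from stage $j$. Set $n:=2^j$ and $s:=20U/n\ge20$. For one of these options, let $\Sigma$ and $D$ be its total variance and handicap during stage $j$. The demotion rule gives $15n\gamma\Sigma\ge U+D/4$, and hence
\begin{equation*}
\Sigma\ge\frac{802U^2}{n}\Big(1+\frac DU\Big).
\end{equation*}
Cut the stage into cells and group them into blocks of $2n$ consecutive cells. A block has variance at most $802U^2/n$, and what is left over has less. There are thus more than $D/U$ blocks, and on one of them the option has handicap at most $U$. Fix such a block and call its first $n$ cells the \emph{head} of the option.

Different options have different blocks, and an option may be heavily handicapped during the blocks of the others. The next claim removes this interference.

\noindent\textbf{Claim 3:} There are a set $I$ of iterations in the epoch and at least $2M4^n$ options with the following property. Each has an initial part of $I$ on which its handicap is at most $2U$, and which can be partitioned into $n$ sets on each of which its variance is at least $s^2$.

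Let $r:=2M^24^n$, so that there are more than $r^2=N_j$ heads. Either $r$ heads share an iteration, or $r$ heads are pairwise disjoint. To see this, repeatedly select the head that ends first and discard all heads containing its last iteration. The selected heads are disjoint. If there are fewer than $r$ of them, some step discards more than $r$ heads.

If $r$ heads share an iteration $\tau$, let $I$ consist of all iterations of the epoch from $\tau$ on. For each of these options take the part of $I$ up to the end of its block. This part lies within the block and contains its last $n$ cells. We merge the earlier iterations with the first of these cells.

If $r$ heads are disjoint, we color them with $M$ colors in chronological order. When a head is reached, its option has handicap at most $MU$ on all earlier heads together, because its demotion was counted. We give the head a color on whose earlier heads this handicap is at most $U$. Some color is used at least $r/M=2M4^n$ times. Let $I$ be the union of the heads of this color. For each of their options take the part of $I$ up to the end of its own head, merging the earlier iterations with its first cell. Its handicap there is at most $2U$.\hfill\qed

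Before the last iteration of the epoch some option $o$ had $D^o\le\Theta$. Its handicap over the whole epoch is therefore at most $\Theta+1\le MU$. Consider the independent environment with the set $I$ of Claim 3 and safe option $o$, which stops as soon as some gain reaches $8U$.

At least $M4^n$ of the options in Claim 3 differ from $o$. By Lemma~\ref{Lemma:BE}, without stopping each of them would reach the gain $ns/2-2U=8U$ with probability at least $4^{-n}$. These events are independent, so the environment stops with probability at least $1-e^{-M}$. If it does not stop, $o$ still has gain at least $-MU$. Therefore
\begin{equation*}
\Vind(X)\ge8U(1-e^{-M})-MUe^{-M}>U,
\end{equation*}
which completes the proof.\hfill\qed

\end{document}
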